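\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{A square-root law for the Gauss-Newton method on analytic systems under H\"au{\ss}ler's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gauss-Newton method for constant rank systems that satisfy H\"au{\ss}ler's condition with a constant $\kappa<1$, and ask how its region of convergence shrinks as $\kappa\to1$. The initial error is measured by the square root of the excess sum of squares, suitably scaled. If the second derivative is bounded and $\nu$-H\"older, $0\leq\nu\leq1$, then an error of order $(1-\kappa)^{1/(1+\nu)}$ is admissible, whatever the size of the residual. For analytic systems this gives a semi-local and a local theorem of order $\sqrt{1-\kappa}$. The local one contains a ball whose radius has this order when the condition number is bounded. Explicit cycles show that all these exponents are optimal. In contrast, under the majorant condition with the Lipschitz or the Smale majorant, the method can cycle at distance $O(1-\kappa)$ from the solution. Hence the optimal analytic theory is not a special case of the majorant theory.
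\end{abstract}

\section{Introduction}\label{sec:int}
Let $\Omega\subseteq\mathbb{R}^n$ be open and let $F:\Omega\to\mathbb{R}^m$ be continuously differentiable. A \emph{least squares solution} of the system
\[
F(x)=0
\]
is a point at which $F'(x)^{\dagger}F(x)=0$, where $\dagger$ stands for the Moore-Penrose inverse. Such points are commonly computed by the Gauss-Newton method
\begin{equation}\label{eq:GN}
x_{k+1}=x_k-F'(x_k)^{\dagger}F(x_k),\qquad k=0,1,\ldots.
\end{equation}
We are concerned with the systems for which there is $0\leq\kappa<1$ such that
\begin{equation}\label{eq:H}
\big\|F'(y)^{\dagger}\big(I-F'(x)F'(x)^{\dagger}\big)F(x)\big\|\leq\kappa\|x-y\|,\qquad\forall\,x,y\in\Omega.
\end{equation}
They may be overdetermined and underdetermined at the same time, and their residual may be arbitrarily large.

H\"au{\ss}ler \cite{Ha} proved a Kantorovich theorem for this class, which Hu, Shen and Li \cite{HSL} sharpened. Li, Hu and Wang \cite{LHW} obtained semi-local and local results under Wang's condition. Gon\c{c}alves and Oliveira \cite{GO} gave a semi-local analysis under the \emph{majorant condition} at a point $\bar x$,
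\begin{equation}\label{eq:maj}
\|F'(\bar x)^{\dagger}\|\,\|F'(y)-F'(x)\|\leq f'(\|y-x\|+\|x-\bar x\|)-f'(\|x-\bar x\|),
\end{equation}
where $f(0)=0$, $f'(0)=-1$, and $f'$ is convex and strictly increasing. Refinements of these results appear in \cite{AH,AG1,AG2}. In this line of work, analytic functions are handled by observing that they satisfy \eqref{eq:maj} with Smale's majorant $f(t)=t/(1-\gamma t)-2t$. Accordingly, \cite{GO} ends by proposing a local analysis under a majorant condition, from which a $\gamma$-theorem would follow. There are also local theorems that do not assume \eqref{eq:H}, such as those of \cite{DK,DS,FGO}, but they require a small residual.

We will show that this route cannot give the correct dependence on $\kappa$, and we will determine that dependence. For systems of constant rank satisfying \eqref{eq:H}, our results are as follows.
\begin{itemize}
\item For every majorant with $D^+f'(0)>0$, condition \eqref{eq:maj} allows a cycle within $8(1-\kappa)/D^+f'(0)$ of the solution (Corollary~\ref{cor:maj}). For Smale's majorant this distance is $4(1-\kappa)/\gamma$.
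\item For analytic systems, the method converges from the ball of radius $\sqrt{1-\kappa^2}/(320\chi\gamma)$ about a solution, where $\chi$ is the condition number of $F'$ at that solution (Theorem~\ref{th:smale}). For $\kappa\geq35/36$ it can cycle within $3\sqrt{1-\kappa}/\gamma$ (Theorem~\ref{th:exan}). All our examples have $\chi=1$.
\item The convergence statement comes from a semi-local theorem in which $\chi$ does not occur. If $F''$ is bounded and $\nu$-H\"older, the scaled square root of the excess sum of squares may be of order $(1-\kappa)^{1/(1+\nu)}$ (Theorem~\ref{th:main}). This exponent is optimal for each $\nu\in[0,1]$ (Theorem~\ref{th:exh}).
\end{itemize}
The gain is in the order as $\kappa\to1$. We have not optimized the constants, and for moderate $\kappa$ the earlier criteria may be better.

The reason for the gain is a cancellation. A majorant compares the linearization error, of second order in the step, with the contraction margin $1-\kappa$. However, a step can fail to reduce $\|F\|^2$ substantially only if the next step nearly reverses it. In that case the leading contributions of the two linearization errors to $\|F\|^2$ have opposite signs.

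For a single smooth map, such a cancellation is classical in the normal form of period doubling \cite{Ku}. Two-step expansions are also used for gradient descent at the edge of stability \cite{DNL,Gan,MV}. They are not uniform over the present class: since the residual is unbounded, bounds on the derivatives of $F$ give no modulus of continuity for the derivative of the iteration map. We work instead with an auxiliary function that contains a cubic correction, and with an exact identity for its variation along a step.

Sect.~\ref{sec:not} fixes the notation. The semi-local theorem is stated and proved in Sect.~\ref{sec:main}, and its local and analytic versions are derived in Sect.~\ref{sec:sp}. The examples are constructed in Sect.~\ref{sec:ex}.

\subsection{Notation and auxiliary results}\label{sec:not}
Vectors carry the Euclidean norm, and linear and multilinear maps carry the induced norm. We write $B(a,t)$ and $B[a,t]$ for the open and closed balls, $A^T$ for the transpose and $D^+$ for the right derivative. Recall that $AA^{\dagger}$ and $A^{\dagger}A$ are the orthogonal projections onto $\im A$ and $\im A^T$, and that $A^{\dagger}=A^{\dagger}A^{\dagger T}A^T$.

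\begin{lemma}\label{lem:mp}
The following statements hold:
\begin{itemize}
\item[{\bf i)}] If $A\neq0$, $\rank B\leq\rank A$ and $\|A^{\dagger}\|\|B-A\|\leq t<1$, then $\rank B=\rank A$ and $\|B^{\dagger}\|\leq\|A^{\dagger}\|/(1-t)$.
\item[{\bf ii)}] If $x\mapsto A(x)$ is continuously differentiable and has constant rank on an open set, then $x\mapsto A(x)^{\dagger}$ is continuously differentiable there.
\end{itemize}
\end{lemma}
\begin{proof}
Item {\bf i} holds because singular values are $1$-Lipschitz functions of the matrix. For item {\bf ii}, see \cite{GP}.
\end{proof}

\section{Semi-local analysis for the Gauss-Newton method}\label{sec:main}
In this section we prove the main convergence theorem. We begin with the consequences of \eqref{eq:H} for the projected residual. We then estimate the change of an auxiliary function in one step, and finally iterate that estimate.

\begin{theorem}\label{th:main}
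Let $\Omega\subseteq\mathbb{R}^n$ be open and let $F:\Omega\to\mathbb{R}^m$ be a twice continuously differentiable function satisfying \eqref{eq:H} with $0\leq\kappa<1$. Take $x_0\in\Omega$, $\sigma,L>0$ and $\nu\in[0,1]$. Suppose that $U:=B(x_0,2/(5L))\subseteq\Omega$, that $F'$ has constant rank on $U$, and that for all distinct $x,y\in U$
\begin{itemize}
\item[{\bf h1)}] $\|F'(x)^{\dagger}\|\leq1/\sigma$ and $\|F''(x)\|\leq\sigma L$;
\item[{\bf h2)}] $\|F''(x)-F''(y)\|\leq2\sigma L^{1+\nu}\|x-y\|^{\nu}$.
\end{itemize}
Let $D:=B[x_0,1/(4L)]$ and
\begin{equation}\label{eq:delta}
\delta:=\frac1\sigma\Big(\|F(x_0)\|^2-\min_{x\in D}\|F(x)\|^2\Big)^{1/2}.
\end{equation}
If
\begin{itemize}
\item[{\bf h3)}] $(L\delta)^{1+\nu}\leq(1-\kappa^2)/1600$,
\end{itemize}
then the sequence \eqref{eq:GN} is well defined, stays in $B[x_0,10\delta/\sqrt{1-\kappa^2}]\subseteq D$, and converges to a least squares solution $x_*$ that minimizes $\|F\|$ on $D$. Moreover,
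\begin{equation}\label{eq:rate}
\|x_*-x_k\|\leq\frac{10\,\delta}{\sqrt{1-\kappa^2}}\Big(1-\frac{1-\kappa^2}{6}\Big)^{k/2},\qquad k=0,1,\ldots.
\end{equation}
\end{theorem}

\begin{remark}
For $\nu=0$, assumption {\bf h2} follows from {\bf h1}. No bound on $\|F\|$ or on $\|F'\|$ is required.
\end{remark}

\begin{remark}
One can verify {\bf h3} without knowing the minimum in \eqref{eq:delta}. By inequality \eqref{eq:PL} below, whose proof does not use {\bf h3}, every $z\in D$ gives
\[
\sigma^2\delta^2\leq\|F(x_0)\|^2-\|F(z)\|^2+\|F'(z)F'(z)^{\dagger}F(z)\|^2/(1-\kappa).
\]
\end{remark}

The hypotheses of Theorem~\ref{th:main} are in force for the rest of this section. Replacing $F$ by $x\mapsto(L/\sigma)F(x/L)$ preserves \eqref{eq:H} and multiplies the iterates and $\delta$ by $L$. So we assume $\sigma=L=1$. We put $\theta:=1-\kappa^2$. Since {\bf h3} forces $\delta\leq1$, it gives
\begin{equation}\label{eq:dsmall}
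\delta\leq\sqrt\theta/40.
\end{equation}

\subsection{The projected residual}
On $U$ define
\[
J:=F',\qquad P:=JJ^{\dagger},\qquad d:=-J^{\dagger}F,\qquad p:=Jd=-PF,\qquad\Phi:=\tfrac12\|F\|^2,
\]
and let $\Phi_*:=\min_D\Phi$. These functions are continuously differentiable by Lemma~\ref{lem:mp}. Note that $\|d\|=\|J^{\dagger}p\|\leq\|p\|$ and $\Phi'(x)v=-\langle p,Jv\rangle$.

Condition \eqref{eq:H} is used only in the next lemma. Up to sign, the matrix $W$ in it is the curvature matrix that governs the asymptotic rate of the method, see \cite{RW}.

\begin{lemma}\label{lem:W}
At each $x\in U$ there is a symmetric matrix $W$, depending continuously on $x$, such that $\|W\|\leq\kappa$, $\im W\subseteq\im J$, and for all $v\in\mathbb{R}^n$
\begin{equation}\label{eq:W}
\langle(I-P)F,F''(v,v)\rangle=\langle WJv,Jv\rangle,\qquad P\,p'(x)v=-(I+W)Jv.
\end{equation}
\end{lemma}
\begin{proof}
Let $r:=(I-P)F$. Define the symmetric matrix $S$ by $\langle Sv,w\rangle=\langle r,F''(v,w)\rangle$, and put $W:=J^{\dagger T}SJ^{\dagger}$. Then $\im W\subseteq\im J$. Since $J(x)^Tr(x)=0$,
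\[
J(y)^{\dagger}r(x)=J(y)^{\dagger}J(y)^{\dagger T}\big(J(y)-J(x)\big)^Tr(x).
\]
Take $y=x+tv$, divide by $t$ and let $t\to0$. By \eqref{eq:H} we obtain $\|J^{\dagger}J^{\dagger T}S\|\leq\kappa$. This matrix has the same nonzero eigenvalues as the symmetric matrix $W$. Hence $\|W\|\leq\kappa$.

Let $w\in\ker J(x)$. Differentiating $J(y)(I-J(y)^{\dagger}J(y))w=0$ at $y=x$ shows that $F''(v,w)\in\im J$ for all $v$, so $Sw=0$. Therefore $S=J^TWJ$, which is the first identity. Differentiating $J^Tr=0$ gives $J^Tr'(x)v=-Sv=-J^TWJv$, and so $Pr'(x)v=-WJv$. The second identity follows because $p=r-F$.
\end{proof}

Only the component $Pp'$ of the derivative will be needed. Indeed, let $z(\tau)$ be continuously differentiable and belong to $\im J$ at each point of a segment in $U$ parametrized by $\tau$. Then $(\|z\|^2)'=2\langle z,Pz'\rangle$, and hence
\begin{equation}\label{eq:tan}
\|z(\tau)\|\leq\|z(0)\|+\int_0^{\tau}\|Pz'\|.
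\end{equation}

The next result is the usual gradient inequality for a geodesically strongly convex function, here on the image of $F$. We give a proof because we need it on a ball of specified size.

\begin{lemma}\label{lem:geo}
For any $x,y\in D$ there is $\ell\geq\|F(y)-F(x)\|$ such that
\begin{equation}\label{eq:geo}
\Phi(y)\geq\Phi(x)-\|p(x)\|\,\ell+\tfrac12(1-\kappa)\ell^2.
\end{equation}
As a consequence,
\begin{equation}\label{eq:PL}
\Phi(x)-\Phi_*\leq\frac{\|p(x)\|^2}{2(1-\kappa)}\leq\frac{\|p(x)\|^2}{\theta},\qquad\forall\,x\in D.
\end{equation}
Moreover, $\|p(x_0)\|\leq\sqrt2\,\delta$.
\end{lemma}
\begin{proof}
Consider in $U$ the differential equation
\begin{equation}\label{eq:ode}
\xi''=-J(\xi)^{\dagger}F''(\xi)(\xi',\xi').
\end{equation}
Along a solution, $(F\circ\xi)''=(I-P)F''(\xi',\xi')$ is orthogonal to $(F\circ\xi)'=J\xi'$. Thus $\ell:=\|J\xi'\|$ is constant, and \eqref{eq:W} yields
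\begin{equation}\label{eq:conv}
(1-\kappa)\ell^2\leq(\Phi\circ\xi)''=\ell^2+\langle WJ\xi',J\xi'\rangle\leq2\ell^2.
\end{equation}

Let $X$ be the set of curves $\xi\in C^1([0,1],\mathbb{R}^n)$ from $x$ to $y$ with $\|\xi-x_0\|\leq3/8$ and $\|\xi'\|\leq1$. It is nonempty, closed and convex. To $\xi\in X$ associate the curve $\eta$ from $x$ to $y$ whose second derivative is the right-hand side of \eqref{eq:ode}. By {\bf h1}, $\|\eta''\|\leq1$, so
\[
\|\eta(t)-(1-t)x-ty\|\leq1/8,\qquad\|\eta'(t)-(y-x)\|\leq1/2.
\]
As $\|y-x\|\leq1/2$, we have $\eta\in X$. The map $\xi\mapsto\eta$ is continuous, and its image is relatively compact by the Arzel\`a-Ascoli theorem. Schauder's theorem therefore gives a solution of \eqref{eq:ode} from $x$ to $y$. Now \eqref{eq:geo} follows from \eqref{eq:conv}. Minimizing over $\ell$ gives \eqref{eq:PL}.

For the last statement, assume $p(x_0)\neq0$ and solve \eqref{eq:ode} with $\xi(0)=x_0$ and $\xi'(0)=d(x_0)/\|p(x_0)\|$, using Peano's theorem. Since $\|\xi''\|\leq\|\xi'\|^2$, we have $\|\xi'(t)\|\leq1/(1-t)$. So the solution extends to $[0,1/5]$ and stays in $D$. Here $\ell=1$, and \eqref{eq:conv} gives
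\[
-\delta^2/2\leq\Phi(\xi(t))-\Phi(x_0)\leq-t\|p(x_0)\|+t^2,\qquad 0\leq t\leq1/5.
\]
This forces $\delta>0$, and by \eqref{eq:dsmall} we may take $t=\delta/\sqrt2$.
\end{proof}

\subsection{The auxiliary function}
Define
\begin{equation}\label{eq:V}
V:=\Phi-\Phi_*+\tfrac12\|p\|^2+\tfrac34\,C,\qquad C:=\langle p,F''(d,d)\rangle.
\end{equation}
The cubic term $C$ changes sign when the step is reversed, and it will absorb the leading effect of the linearization error. Since $|C|\leq\|p\|^3$,
\begin{equation}\label{eq:Vlow}
V(x)\geq\tfrac25\|p(x)\|^2\qquad\text{if }x\in D\text{ and }\|p(x)\|\leq1/10.
\end{equation}

\begin{proposition}\label{pr:step}
Suppose that $x$ and $x_+:=x+d(x)$ belong to $D$ and that $a:=\|p(x)\|\leq1/20$. Then there is $u\geq0$ such that:
\begin{itemize}
\item[{\bf i)}] $\|p(x_+)\|\leq a+a^2$ and $\|d(x)+d(x_+)\|\leq u$;
\item[{\bf ii)}] $V(x)\leq\frac65a^2+u^2/\theta$;
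\item[{\bf iii)}] $V(x_+)-V(x)\leq-\frac16u^2-\frac23\theta a^2+140\,a^{3+\nu}$.
\end{itemize}
\end{proposition}
\begin{proof}
In this proof $d$ and $d_+$ denote the fixed vectors $d(x)$ and $d(x_+)$. The quantities $J$, $P$, $W$, $F''$ and $p$ are evaluated at $x+\tau d$ and regarded as functions of $\tau\in[0,1]$. Integrals without limits are over $[0,1]$. Put
\[
q:=Jd,\quad b:=F''(d,d),\quad c:=\langle q,b\rangle,\quad e:=q-Wq,\quad w:=p-(1-2\tau)q,
\]
and
\[
\mu:=\int\|e\|,\qquad u:=\mu+\tfrac32a^2.
\]
We have $q(0)=p(0)$, $q'=b$ and $\|b\|\leq a^2$. Hence $w(0)=0$ and $\|q-q(0)\|\leq\tau a^2$. By \eqref{eq:W},
\begin{equation}\label{eq:der}
Pp'=e-2q,\qquad Pw'=e-(1-2\tau)Pb.
\end{equation}
So \eqref{eq:tan} gives
\begin{equation}\label{eq:w}
\|w(\tau)\|\leq\int_0^{\tau}\|e\|+\tfrac12a^2\leq u-a^2.
\end{equation}
Likewise, $z:=p-(1-\tau)q$ satisfies $z(0)=0$ and $\|Pz'\|=\|Wq+(1-\tau)Pb\|\leq a+a^2$. Thus $\|z\|\leq\tau(a+a^2)$, and
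\begin{equation}\label{eq:pq}
\|p\|\leq a+a^2,\qquad a-a^2\leq\|q\|\leq a+a^2.
\end{equation}

Write $J_0:=J(0)$ and $J_1:=J(1)$. Since $w(1)=J_1(d+d_+)$ and $d=J_0^TJ_0^{\dagger T}d$,
\[
d+d_+=J_1^{\dagger}w(1)+(I-J_1^{\dagger}J_1)(J_0-J_1)^TJ_0^{\dagger T}d.
\]
The last term has norm at most $a^2$. Together with \eqref{eq:w} and \eqref{eq:pq}, this proves item~{\bf i}.

At the midpoint $y:=x+d/2$, the vector $p$ equals $w(1/2)$. So \eqref{eq:PL} gives $\Phi(y)-\Phi_*\leq u^2/\theta$. Also $\Phi(x)-\Phi(y)=\int_0^{1/2}\langle p,q\rangle\leq\frac12(a+a^2)^2$. Item~{\bf ii} follows, because $\frac12(1+a)^2+\frac12+\frac34a\leq\frac65$.

To prove item {\bf iii}, let $E:=\Phi+\frac12\|p\|^2$. By \eqref{eq:der},
\begin{align*}
E'&=\langle p,e-3q\rangle=\langle w,e\rangle+(1-2\tau)\langle q,e\rangle-3\langle p,q\rangle,\\
\langle w,q\rangle'&=\langle q,e\rangle-(1-2\tau)c+\langle w,b\rangle.
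\end{align*}
Integration by parts gives $\int\langle w,q\rangle=\int(1-\tau)\langle w,q\rangle'$ and $\int(1-2\tau)\|q\|^2=-2\int\tau(1-\tau)c$. Adding these two equalities, we obtain
\[
\int\langle p,q\rangle=\int(1-\tau)\big(\langle q,e\rangle-c+\langle w,b\rangle\big).
\]
Insert this into the integral of $E'$ and use $C(x)=c(0)$. The result is the identity
\begin{align}
V(x_+)-V(x)={}&-\int(2-\tau)\langle q,e\rangle+\int\langle w,e\rangle-3\int(1-\tau)\langle w,b\rangle\nonumber\\
&+3\int(1-\tau)\big(c-c(0)\big)+\tfrac34\big(c(0)-c(1)\big)\nonumber\\
&+\tfrac34\big(C(x_+)+c(1)\big).\label{eq:id}
\end{align}
We estimate its three lines in turn.

The inequality $\|q-e\|\leq\kappa\|q\|$ is equivalent to $2\langle q,e\rangle\geq\|e\|^2+\theta\|q\|^2$. The Cauchy-Schwarz inequality gives $\mu^2\leq\ln2\int(2-\tau)\|e\|^2$. Hence, using \eqref{eq:pq},
\[
\int(2-\tau)\langle q,e\rangle\geq\frac{\mu^2}{2\ln2}+\tfrac34\theta(a-a^2)^2\geq0.72\mu^2+\tfrac23\theta a^2.
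\]
By \eqref{eq:w}, we have $\int\langle w,e\rangle\leq\frac12\mu^2+\frac12a^2u$ and $3\int(1-\tau)|\langle w,b\rangle|\leq\frac32a^2u$. So the first line of \eqref{eq:id} is at most $-0.22\mu^2-\frac23\theta a^2+2a^2u$.

By {\bf h2},
\[
|c-c(0)|\leq\|q-q(0)\|\|b\|+\|q(0)\|\|b-b(0)\|\leq a^4+2a^{3+\nu}\leq3a^{3+\nu}.
\]
So the second line is at most $7a^{3+\nu}$.

For the third line, the relation $w(1)=p(1)+q(1)$ gives
\[
C(x_+)+c(1)=\langle w(1),F''(x_+)(d_+,d_+)\rangle+\langle q(1),F''(x_+)(d-d_+,d+d_+)\rangle.
\]
By item {\bf i}, \eqref{eq:w} and \eqref{eq:pq}, this is at most $3(a+a^2)^2u$. So the third line is at most $\frac52a^2u$.

Altogether,
\[
V(x_+)-V(x)\leq-0.22\mu^2+\tfrac92a^2u-\tfrac23\theta a^2+7a^{3+\nu}.
\]
Finally, substituting $u=\mu+\frac32a^2$, we find
\[
\tfrac16u^2-0.22\mu^2+\tfrac92a^2u\leq-\tfrac1{20}\mu^2+5a^2\mu+8a^4\leq133a^4.
\]
Since $a^4\leq a^{3+\nu}$, item {\bf iii} follows.
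\end{proof}

\subsection{Convergence}
The sum of the step lengths may be much larger than the radius of $D$, because the sequence may oscillate for a long time. We therefore follow the midpoints $y_k:=(x_k+x_{k+1})/2$. The length of their path is bounded by the telescoping argument of {\L}ojasiewicz, as in \cite{AMA}.

\begin{proof}[{\bf Proof of Theorem \ref{th:main}}]
Write $a_k:=\|p(x_k)\|$ and $v_k:=V(x_k)$. By Lemma~\ref{lem:geo} and \eqref{eq:dsmall},
\[
a_0\leq\sqrt2\,\delta,\qquad v_0\leq\tfrac12\delta^2+\big(\tfrac12+\tfrac34a_0\big)a_0^2\leq\tfrac85\delta^2,
\]
and $B[x_0,10\delta/\sqrt\theta]\subseteq D$. We prove by induction that
\begin{equation}\label{eq:ind}
a_j\leq2\delta,\qquad x_j,\,x_{j+1}\in B[x_0,10\delta/\sqrt\theta].
\end{equation}
This is true for $j=0$. Assume it for all $j\leq k$. For these $j$ we have $a_j\leq1/20$ and, by {\bf h3}, $a_j^{1+\nu}\leq\theta/400$. Let $u_j$ be given by Proposition~\ref{pr:step} at $x_j$. Items {\bf iii} and {\bf ii} yield
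\begin{equation}\label{eq:dec}
v_j-v_{j+1}\geq\tfrac16u_j^2+\tfrac15\theta a_j^2\geq\tfrac16\theta v_j.
\end{equation}
By item {\bf i}, $a_{k+1}\leq1/10$. So \eqref{eq:Vlow} and \eqref{eq:dec} give $\frac25a_{k+1}^2\leq v_{k+1}\leq\cdots\leq v_0$, and hence $a_{k+1}\leq2\delta$.

It also follows from \eqref{eq:dec} that
\[
\tfrac1{36}\theta\,u_j^2\,v_j\leq(v_j-v_{j+1})^2\leq4v_j\big(\sqrt{v_j}-\sqrt{v_{j+1}}\big)^2,
\]
and that $u_j=0$ if $v_j=0$. Using item {\bf i} again, we obtain
\begin{equation}\label{eq:mid}
\|y_{j+1}-y_j\|\leq\frac{u_j}2\leq\frac6{\sqrt\theta}\big(\sqrt{v_j}-\sqrt{v_{j+1}}\big),\qquad j\leq k.
\end{equation}
Therefore
\[
\|x_{k+2}-x_0\|\leq\frac{a_{k+1}}2+\|y_{k+1}-y_0\|+\frac{a_0}2\leq2\delta+6\sqrt{\frac{v_0}\theta}\leq\frac{10\delta}{\sqrt\theta},
\]
which completes the induction.

Now \eqref{eq:dec} and \eqref{eq:Vlow} give $\frac25a_k^2\leq v_k\leq\frac85\delta^2(1-\theta/6)^k$ for all $k$. Hence $\{x_k\}$ and $\{y_k\}$ converge to a common limit $x_*\in D$ with $p(x_*)=0$. So $x_*$ is a least squares solution, and it minimizes $\Phi$ on $D$ by \eqref{eq:PL}. By \eqref{eq:mid}, $\|x_*-x_k\|\leq a_k/2+6\sqrt{v_k/\theta}$, which implies \eqref{eq:rate}.
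\end{proof}

\section{Special cases}\label{sec:sp}
We now apply Theorem~\ref{th:main} near a given solution, and then to analytic functions.

\subsection{Convergence result near a least squares solution}
\begin{theorem}\label{th:loc}
Assume the hypotheses of Theorem~\ref{th:main} except {\bf h3}. Let $\bar x\in\Omega$ be a least squares solution and let
\begin{equation}\label{eq:rho}
\rho:=\max\big\{\|x_0-\bar x\|,\ \|F'(\bar x)(x_0-\bar x)\|/\sigma\big\}.
\end{equation}
If $(3L\rho/2)^{1+\nu}\leq(1-\kappa^2)/1600$, then $\delta\leq3\rho/2$, all conclusions of Theorem~\ref{th:main} hold, and $F(x_*)=F(\bar x)$.
\end{theorem}
\begin{proof}
Normalize $\sigma=L=1$, and note that \eqref{eq:W}--\eqref{eq:PL} were proved without {\bf h3}. We have $\rho\leq1/60$, so $\bar x\in D$, and $\Phi(\bar x)=\Phi_*$ by \eqref{eq:PL}. At the point $\bar x+\tau(x_0-\bar x)$, $0\leq\tau\leq1$, we have $\|J(x_0-\bar x)\|\leq\rho+\rho^2$. Hence $\|p\|\leq2\tau(\rho+\rho^2)$ there, by \eqref{eq:W} and \eqref{eq:tan}. Integrating $\Phi'$ along the segment gives $\delta^2/2\leq(\rho+\rho^2)^2$. Thus $\delta\leq3\rho/2$ and {\bf h3} holds. Finally, \eqref{eq:geo} with $x=\bar x$ and $y=x_*$ forces $\ell=0$, so $F(x_*)=F(\bar x)$.
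\end{proof}

\subsection{Convergence result under Smale's condition}
We use the version of Smale's invariant given in \cite{DS}. Thus $\gamma>0$ is any number such that
\begin{equation}\label{eq:gamma}
\|F'(\bar x)^{\dagger}\|\,\frac{\|F^{(k)}(\bar x)\|}{k!}\leq\gamma^{k-1},\qquad k=2,3,\ldots.
\end{equation}

\begin{theorem}\label{th:smale}
Let $\Omega\subseteq\mathbb{R}^n$ be open and let $F:\Omega\to\mathbb{R}^m$ be an analytic function satisfying \eqref{eq:H} with $0\leq\kappa<1$. Take $\bar x\in\Omega$ such that $F'(\bar x)\neq0$ and $\rank F'(x)\leq\rank F'(\bar x)$ on $\Omega$. Suppose that \eqref{eq:gamma} holds and $B(\bar x,1/\gamma)\subseteq\Omega$. Then the sequence \eqref{eq:GN} is well defined and converges R-linearly to a least squares solution $x_*$ in each of the following cases:
\begin{itemize}
\item[{\bf i)}] $x_0=\bar x$ and
\[
\hat\alpha:=\gamma\,\|F'(x_0)^{\dagger}\|\Big(\|F(x_0)\|^2-\min_{B[x_0,1/(16\gamma)]}\|F\|^2\Big)^{1/2}\leq\frac{\sqrt{1-\kappa^2}}{220};
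\]
\item[{\bf ii)}] $\bar x$ is a least squares solution and
\[
\max\big\{\|x_0-\bar x\|,\ \|F'(\bar x)^{\dagger}\|\|F'(\bar x)(x_0-\bar x)\|\big\}\leq\frac{\sqrt{1-\kappa^2}}{320\,\gamma}.
\]
\end{itemize}
In case {\bf ii}, $F(x_*)=F(\bar x)$. This case includes every $x_0$ within $\sqrt{1-\kappa^2}/(320\chi\gamma)$ of $\bar x$, where $\chi:=\|F'(\bar x)^{\dagger}\|\|F'(\bar x)\|$.
\end{theorem}
\begin{proof}
Let $s:=1/\|F'(\bar x)^{\dagger}\|$, and take $\sigma=3s/4$, $L=4\gamma$ and $\nu=1$. In both cases, every $x\in U$ satisfies $t:=\gamma\|x-\bar x\|\leq1/10+1/320$, so that $(1-t)^{-2}\leq5/4$. The Taylor series at $\bar x$ represents $F$ on $B(\bar x,1/\gamma)$, and \eqref{eq:gamma} gives
\[
\|F'(x)-F'(\bar x)\|\leq s\big((1-t)^{-2}-1\big)\leq s/4,
\]
\[
\|F''(x)\|\leq\frac{2\gamma s}{(1-t)^3}\leq\sigma L,\qquad\|F'''(x)\|\leq\frac{6\gamma^2s}{(1-t)^4}\leq2\sigma L^2.
\]
By Lemma~\ref{lem:mp}, the rank is constant on $U$, and {\bf h1} and {\bf h2} hold. In case {\bf i}, $L\delta=16\hat\alpha/3\leq\sqrt{1-\kappa^2}/40$, so Theorem~\ref{th:main} applies. In case {\bf ii}, $L\rho\leq\sqrt{1-\kappa^2}/60$, so Theorem~\ref{th:loc} applies.
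\end{proof}

\section{Optimality of the results}\label{sec:ex}
The cycles below occur for two equations in one unknown, with \eqref{eq:H} valid on the whole line and with a unique least squares solution. They come from one construction.

\begin{lemma}\label{lem:curve}
Let $\varphi,g:\mathbb{R}\to\mathbb{R}$ be odd and twice continuously differentiable, with $\varphi'>0$. For $M>0$ define
\[
\psi(x):=\int_0^xg\varphi',\qquad\Theta(x):=1-\frac1{M^2}\int_0^x\varphi g',\qquad F:=\Big(\varphi,\ M+\frac\psi M\Big).
\]
\begin{itemize}
\item[{\bf i)}] The left-hand side of \eqref{eq:H} equals
\[
\frac{|g(y)-g(x)|}{\varphi'(y)}\cdot\frac{|\Theta(x)|}{(1+g(x)^2/M^2)(1+g(y)^2/M^2)}.
\]
\item[{\bf ii)}] Suppose that $g\geq0$ on $[0,\infty)$, that $g'(0)<\varphi'(0)$, and that for some $a>0$
\begin{equation}\label{eq:cyc}
\varphi(a)+g(a)\geq2a\varphi'(a)\big(1+g(a)^2/M^2\big).
\end{equation}
Then $0$ is the only least squares solution and minimizes $\|F\|$. Moreover, for some $x_0\in(0,a]$ the sequence \eqref{eq:GN} is $x_k=(-1)^kx_0$.
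\end{itemize}
\end{lemma}
\begin{proof}
We have $F'=\varphi'\,(1,g/M)$. The vector $N:=(-g/M,1)$ is orthogonal to $F'$, and integration by parts gives $\langle F,N\rangle=M\Theta$. Hence $(I-F'F'^{\dagger})F=M\Theta N/\|N\|^2$. Applying $F'(y)^{\dagger}=F'(y)^T/\|F'(y)\|^2$ to this vector at $x$ proves item {\bf i}.

Under the assumptions of item {\bf ii}, $\psi$ is even and nonnegative. So the function
\[
Q:=F'^{\dagger}F=\frac{\varphi+g\,(1+\psi/M^2)}{\varphi'\,(1+g^2/M^2)}
\]
is odd and positive on $(0,\infty)$, and $\|F\|\geq M=\|F(0)\|$. As $x\to0$, $Q(x)/x$ tends to $1+g'(0)/\varphi'(0)<2$, while $Q(a)\geq2a$ by \eqref{eq:cyc}. Hence $Q(x_0)=2x_0$ for some $x_0\in(0,a]$, and the iteration exchanges $x_0$ and $-x_0$.
\end{proof}

\subsection{Examples under H\"older and majorant conditions}
\begin{theorem}\label{th:exh}
Let $0\leq\kappa<1$ and $0\leq\nu\leq1$. There is a twice continuously differentiable $F:\mathbb{R}\to\mathbb{R}^2$, with $F'$ of rank one, that satisfies \eqref{eq:H}, {\bf h1} and {\bf h2} on $\mathbb{R}$ with $\sigma=L=1$ and has the following properties. Its only least squares solution is $\bar x=0$, and the sequence \eqref{eq:GN} is $x_k=(-1)^kx_0$ for some
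\[
0<x_0\leq8(1-\kappa)^{1/(1+\nu)}.
\]
At this point, the numbers $\delta$ and $\rho$ in \eqref{eq:delta} and \eqref{eq:rho} are at most $32(1-\kappa)^{1/(1+\nu)}$.
\end{theorem}
\begin{proof}
Put $\varepsilon:=1-\kappa$ and $a:=8\varepsilon^{1/(1+\nu)}$, so that $a\geq8\varepsilon$ and $a^{1+\nu}\geq8\varepsilon$. Let $\omega(t):=\cos^2(\pi t/2)$ for $|t|\leq1$ and $\omega(t):=0$ otherwise. Define $\varphi$ by
\[
\varphi(0)=0,\qquad\varphi'(x)=1+3\varepsilon\,\omega(x/a).
\]
Choose a smooth odd function $g$ such that $0\leq g'\leq\kappa$, $g'=\kappa$ on $[-a,a]$, and $g'$ has compact support. We apply Lemma~\ref{lem:curve} with $M$ large.

The integral $\int_0^x\varphi g'$ is nonnegative and bounded, so $0\leq\Theta\leq1$ for large $M$. Since $\varphi'\geq1$, condition \eqref{eq:H} holds and $\|F'^{\dagger}\|\leq1$. From $|\omega'|\leq\pi/2$ and $|\omega'(s)-\omega'(t)|\leq5\min\{1,|s-t|\}$ we obtain
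\[
|\varphi''|\leq\frac{3\pi}{16}<1,\qquad|\varphi''(x)-\varphi''(y)|\leq\frac{15\varepsilon}{a^{1+\nu}}|x-y|^{\nu}\leq\frac{15}8|x-y|^{\nu}.
\]
The function $\psi''=(g\varphi')'$ is bounded, Lipschitz and independent of $M$. Hence {\bf h1} and {\bf h2} hold for large $M$.

Next, $\varphi(a)+g(a)=a(2+\varepsilon/2)$ and $\varphi'(a)=1$. So \eqref{eq:cyc} holds for large $M$, which gives the cycle. Finally, $\rho\leq\varphi'(0)a\leq4a$. Since $\varphi(a)\leq5a/2$ and $\psi(a)\leq5a^2/2$, we also have
\[
\delta^2\leq\varphi(a)^2+2\psi(a)+\psi(a)^2/M^2\leq16a^2
\]
for large $M$.
\end{proof}

Thus the admissible values of $\delta$ and $\rho$ in Theorems~\ref{th:main} and~\ref{th:loc} can be enlarged at most by an absolute factor. The case $\nu=0$ also limits every convergence radius that depends only on $\kappa$ and a majorant.

\begin{corollary}\label{cor:maj}
Let $0\leq\kappa<1$ and let $f:[0,R)\to\mathbb{R}$ be a majorant function with $L_0:=D^+f'(0)>0$. There is $F:\mathbb{R}\to\mathbb{R}^2$, with $F'$ of rank one, that satisfies \eqref{eq:H} on $\mathbb{R}$ and satisfies \eqref{eq:maj} whenever $|y-x|+|x-\bar x|<R$, for which the method has a cycle of period two within $8(1-\kappa)/L_0$ of the unique least squares solution.
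\end{corollary}
\begin{proof}
Take the function of Theorem~\ref{th:exh} with $\nu=0$ and replace it by $x\mapsto F(L_0x)/L_0$. The left-hand side of \eqref{eq:maj} is then at most $L_0|y-x|$. The right-hand side is at least $L_0|y-x|$, because $f'$ is convex.
\end{proof}

\subsection{An example under Smale's condition}
The next example shows that smoothness beyond $\nu=1$, even analyticity, does not improve the exponent $1/2$.

\begin{theorem}\label{th:exan}
Let $35/36\leq\kappa<1$ and
\[
F(x):=\Big(\frac{x+3\arctan x}4,\ \ 6+\frac{\kappa}{48}\Big[\ln(1+x^2)+\frac{3x^2}{1+x^2}\Big]\Big).
\]
Then $F'$ has rank one, $F$ satisfies \eqref{eq:H} on $\mathbb{R}$, and \eqref{eq:gamma} holds with $\gamma=1$ at every $\bar x\in[-1/2,1/2]$. The only least squares solution is $0$, and the sequence \eqref{eq:GN} is $x_k=(-1)^kx_0$ for some $x_0$ with
\[
0<x_0\leq3\sqrt{1-\kappa},\qquad\hat\alpha\leq6\sqrt{1-\kappa}.
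\]
\end{theorem}
\begin{proof}
This is the function of Lemma~\ref{lem:curve} with
\[
\varphi'(x)=\frac{1+x^2/4}{1+x^2},\qquad g(x)=\frac{\kappa x}{1+x^2},\qquad M=6.
\]
Using $|xy|\leq x^2+y^2/4$ and $|y|\leq1+y^2/4$, we obtain
\[
\frac{|g(y)-g(x)|}{\varphi'(y)}=\frac{\kappa|x-y|\,|1-xy|}{(1+x^2)(1+y^2/4)}\leq\kappa|x-y|\min\Big\{1,\frac{1+|x|}{1+x^2}\Big\}.
\]
The function $\Theta$ is even. On $[0,1]$ we have $0\leq\varphi g'\leq1$, so $0\leq\Theta\leq1$ there. For $x\geq1$,
\[
0\leq\Theta'(x)\leq\frac{x(x^2-1)}{(1+x^2)^2}\leq\frac12\leq\frac{d}{dx}\,\frac{1+x^2}{1+x},
\]
and so $0\leq\Theta(x)\leq(1+x^2)/(1+x)$. Item {\bf i} of Lemma~\ref{lem:curve} now gives \eqref{eq:H}.

Let $a:=3\sqrt{1-\kappa}\leq1/2$. From $\arctan a\geq a-a^3/3$ we get $(1+a^2)\varphi(a)/a\geq1+\frac34a^2-\frac14a^4$. Hence
\begin{multline*}
\frac{1+a^2}a\Big[\varphi(a)+g(a)-2a\varphi'(a)\Big(1+\frac{g(a)^2}{36}\Big)\Big]\\
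\geq\kappa-1+a^2\Big(\frac14-\frac{a^2}4-\frac1{18}\Big)\geq\kappa-1+\frac{a^2}9=0.
\end{multline*}
So \eqref{eq:cyc} holds, and item {\bf ii} of the lemma gives the cycle.

By partial fractions, the $k$-th Taylor coefficients of $\arctan x$, $\ln(1+x^2)$ and $1/(1+x^2)$ at any real point have modulus at most $1/k$, $2/k$ and $1$, respectively. Therefore
\begin{equation}\label{eq:coef}
\frac{\|F^{(k)}(\bar x)\|}{k!}\leq\frac38+\frac1{12}<\frac12,\qquad\|F'(\bar x)^{\dagger}\|\leq\frac1{\varphi'(1/2)}=\frac{20}{17},
\end{equation}
for $k\geq2$ and $|\bar x|\leq1/2$. This gives \eqref{eq:gamma} with $\gamma=1$. Finally, $\varphi(x_0)\leq x_0$ and $\psi(x_0)\leq x_0^2/2$ imply $\|F(x_0)\|^2-\|F(0)\|^2\leq(3x_0/2)^2$. So $\hat\alpha\leq30x_0/17\leq6\sqrt{1-\kappa}$.
\end{proof}

\begin{remark}
Theorem~16 in the arXiv version of \cite{GO} asserts convergence when $\beta\gamma\leq3-2\sqrt2$, independently of $\kappa$. There $\beta=\|x_1-x_0\|$ and $\gamma=\|F'(x_0)^{\dagger}\|\sup_{k\geq2}\|F^{(k)}(x_0)/k!\|^{1/(k-1)}$. In the example above, \eqref{eq:coef} gives $\beta\gamma\leq\frac{120}{17}\sqrt{1-\kappa}$, which is less than $3-2\sqrt2$ for $\kappa\geq0.9995$. So that statement needs a bound depending on $\kappa$. In fact, its auxiliary function has a zero only if $\beta\gamma\leq(\sqrt{2-\kappa}-1)^2$.
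\end{remark}

\begin{remark}
The square root is lost if $\delta$ is replaced by the first step length $\beta$. For $\kappa\geq1/2$, take $\varphi(x)=x$ and $g(x)=-\kappa x$ in Lemma~\ref{lem:curve}. Then $0\leq\Theta\leq1+g^2/M^2$, so \eqref{eq:H} holds. For $x_0=1$ and $M$ large, {\bf h1} and {\bf h2} hold with $\sigma=L=\nu=1$, and $\beta\leq2(1-\kappa)$. Yet $\Omega=(0,2)$ contains no least squares solution.

It is also lost if \eqref{eq:H} is replaced by the bound $\|W\|\leq\kappa$ at the solution alone. For $F(x)=(x,\,1-\kappa x^2/2-x^3/3)$, that bound and \eqref{eq:gamma} with $\gamma=1$ hold at $\bar x=0$. However, for $\kappa$ near $1$, the derivative of $\|F\|^2$ changes sign in $(0,2(1-\kappa))$. This interval therefore contains a fixed point of the method at which $F\neq F(0)$.
\end{remark}

\section{Final remarks}
For constant rank systems satisfying \eqref{eq:H}, the largest admissible initial error, measured by \eqref{eq:delta} or \eqref{eq:rho}, has order $1-\kappa$ when $F''$ is only bounded. It has order $\sqrt{1-\kappa}$ when $F''$ is also Lipschitz or when Smale's condition holds. The Lipschitz and Smale majorants do not distinguish these cases.

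We have not determined the best constants. We also do not know whether the set in item {\bf ii} of Theorem~\ref{th:smale} can be replaced by a Euclidean ball of radius $c\sqrt{1-\kappa}/\gamma$, with $c$ independent of the condition number.

\end{document}
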